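# Doubly Truncated Classifiers for High-Dimensional Data With Arbitrary Stationary Dependence

Claude

*Autonomous unpublished manuscript*

Componentwise classifiers give protection against heavy tails, but their small-sample guarantees rely on weak dependence among components. We show that weak dependence is unnecessary when the noise is stationary along the data vector and the location differences are independent copies of a random variable $\Delta$, independent of the noise. Our method truncates twice, first each component and then each Fourier coefficient. Suppose that there are $p$ components and $n\ge3$ training vectors from each population, and that $\Delta$ has median zero. Then an explicit classifier is consistent whenever $E\min(\Delta^2,1)$ is of larger order than $(np)^{-1/2}+p^{-1}$. For normal $\Delta$ this rate is optimal even under independent normal noise, yet it holds for every stationary noise process, without mixing, ergodicity, moment, or smoothness conditions. We also find the exact limiting Bayes error for normal $\Delta$ and balanced samples with $n\to\infty$ and $n=o(p)$. One classifier attains it, without knowing the noise law, for every stationary process with finite information and for every ergodic process. Among ergodic processes with a given marginal distribution, independence is least favorable. Without stationarity, by contrast, normal differences with variance $o(1/n)$ defeat every classifier for some Gaussian noise of bounded average variance, however large $p$ is.

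KEY WORDS: Adaptive classification; Componentwise median; Fisher information; Heavy tails; Long-range dependence; Stationary process; Truncation.

## 1. INTRODUCTION

A classifier can succeed with very few training vectors because noise cancels when many components are added together. Heavy tails can spoil this cancellation, and so can dependence. Hall, Titterington, and Xue (2009) addressed the first difficulty by using componentwise medians and truncation. They controlled the second by assumption. Their consistency theorems require $\alpha$- or $\psi$-mixing noise, first moments, and diverging sample sizes. In their simulations the median-based classifier deteriorated as dependence grew, and was eventually overtaken by nonrobust linear methods. This raises the question of whether strong dependence makes heavy-tailed classification harder, or only harder for componentwise methods.

Later work has largely treated the two difficulties separately. Chan and Hall (2009), Hennig and Viroli (2016), and Ren and Mai (2022) developed other robust componentwise rules. Ingster, Pouet, and Tsybakov (2009) found classification boundaries for independent noise. The closest result on rates is due to Hall and Pham (2010). They showed that a scale-adjusted centroid classifier attains the rate $(np)^{-1/2}$ for the mean squared location difference, assuming fourth moments and absolutely summable covariances. Their lower bound uses random differences and independent normal noise.

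For Gaussian noise, dependence has been studied by Bickel and Levina (2004), Fan, Jin, and Yao (2013), and Li, Zhang, and Maiti (2020). Hall and Jin (2010) showed that it can help in Gaussian signal detection. With dimension proportional to sample size and random differences, limiting errors were obtained by Dobriban and Wager (2018) for Gaussian noise, and by Adomaityte, Sicuro, and Vivo (2023) for Gaussian scale mixtures. We know of no earlier result of either kind, on rates or on exact errors, that covers arbitrary stationary noise.

In this article we answer the question for stationary noise and independent, identically distributed location differences. Theorem 1 shows that no form of stationary dependence worsens the rate $(np)^{-1/2}+p^{-1}$, even with three training vectors per population. Theorems 2 and 3 identify the smallest limiting error for normal differences and balanced, diverging samples of size $o(p)$. They show that it can be attained adaptively for noise that is ergodic or has finite information. Theorem 4 shows that stationarity cannot simply be dropped. Our results do not contain those of Hall, Titterington, and Xue (2009), who allow fixed differences and unequal marginal distributions.

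The main idea is that strong stationary dependence is a form of heavy-tailedness in the frequency domain, and can be treated by truncation there. Several of our tools are borrowed. Normalizing Fourier coefficients before correlating two signals is an old engineering device (Knapp and Carter 1976). Adaptation to an unknown score goes back to Stone (1975) and, for ARMA processes, to Kreiss (1987). Perry et al. (2018) used entrywise score transformations to detect weak signals in independent noise. Our lower bound combines Gaussian rotation (Pisier 1986) with a differential inequality of the type used by Bakry and Ledoux (1996).

## 2. DEFINITIONS OF CLASSIFIERS

### 2.1 Model for the Data

Let $U=(U_k)_{k\in\mathbb Z}$ be a strictly stationary real sequence. We observe training vectors $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$, and a new vector $Z$. Vectors from the populations $\Pi_X$ and $\Pi_Y$ have components

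$$\nu_k+\tfrac12\delta_k+U_k\quad\text{and}\quad\nu_k-\tfrac12\delta_k+U_k,\qquad 1\le k\le p,\tag{2.1}$$

respectively. Each vector has its own independent copy of $U$. The locations $\nu_k$ are arbitrary and unknown. The differences $\delta_k$ are common to all vectors. They are independent copies of a variable $\Delta$, whose law may depend on $p$, and are independent of the noise.

Put $N=m+n$ and $n_*=\min(m,n)$. The error of a possibly randomized classifier $\mathcal C$ is

$$\operatorname{err}(\mathcal C)=\tfrac12\big[P_X\{\mathcal C(Z)=Y\}+P_Y\{\mathcal C(Z)=X\}\big],$$

where the subscript gives the population of $Z$ and the probabilities average over $\delta$. When this error is small, so is the conditional error for most values of $\delta$.

Some irregularity of $\delta$ is essential. If the $\delta_k$ are all equal and $U_k=W$ for all $k$, the problem is one-dimensional.

### 2.2 Dependence and Componentwise Methods

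The noise $U_k\equiv W$, with $W$ standard normal, also shows how componentwise methods can fail for random $\delta$. The median-based classifier uses the sign of

$$p^{-1}\sum_k\big(|\operatorname{med}\mathcal Y_k-Z_k|-|\operatorname{med}\mathcal X_k-Z_k|\big),$$

where $\mathcal X_k$ and $\mathcal Y_k$ are the training samples in component $k$. Take $m=n$. At $\delta=0$ this statistic is symmetrically distributed and of exact order $n^{-1/2}$, and $\delta$ changes it by at most $p^{-1}\sum|\delta_k|$. Therefore the error tends to $\frac12$ whenever $n^{1/2}E|\Delta|\to0$, regardless of $p$.

The cause is visible in the frequency domain. If $v$ is a stationary sequence with spectral measure $\mu$, and $\zeta\in\mathbb R^p$, then

$$E\langle v,\zeta\rangle^2=\int|\hat\zeta(\omega)|^2\,d\mu(\omega),\qquad\hat\zeta(\omega)=\sum_k\zeta_ke^{ik\omega}.\tag{2.2}$$

Think of $v$ as the noise in the training data and of $\zeta$ as the new vector. Under strong dependence, $\mu$ and $\hat\zeta$ have peaks at the same frequencies. Mixing conditions remove the peaks of $\mu$ by assumption. We remove those of $\hat\zeta$ by construction, and then the shape of $\mu$ does not matter.

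### 2.3 Doubly Truncated Classifiers

Let $H$ be the symmetric orthogonal Hartley matrix,

$$H_{jk}=p^{-1/2}\{\cos(2\pi jk/p)+\sin(2\pi jk/p)\},\qquad 1\le j,k\le p.$$

For $M\ge2$, put $\psi(u)=M\tanh(u/M)$. Let $D$ be the diagonal matrix with entries $d_k=\min\{1,Mk/p,M(1-k/p)\}$. With $\psi$ applied to each coordinate, define

$$\Psi(x)=DH\psi(Hx).\tag{2.3}$$

Thus $\Psi$ truncates the Fourier coefficients of $x$, transforms back, and tapers the ends.

Let $\mathcal D$ be the class of smooth functions on $\mathbb R^{\mathbb Z}$ that depend on finitely many coordinates and are bounded, along with each of their derivatives. Write $\theta$ for the shift, $(\theta x)_k=x_{k+1}$. For $\phi\in\mathcal D$, let $\phi[x]$ have components $\phi(\theta^kx)$. Given $\phi\in\mathcal D$, $\sigma\ge0$, and $M\ge2$, the classifier $\mathcal C(\phi,\sigma,M)$ is constructed as follows.

1. Add independent $\mathrm N(0,\sigma^2)$ variables to all components of all vectors, including $Z$.
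2. Put $\ell=\lfloor n_*^{1/3}\rfloor$. Reserve two disjoint pilot sets, each with $\ell$ vectors from each population. Let $c$ be the midpoint of the two componentwise medians in the first set, and $c'$ the same for the second.
3. Using the remaining $m'=m-2\ell$ and $n'=n-2\ell$ vectors, compute
$$w=\frac1{m'}\sum_i\phi[X_i-c]-\frac1{n'}\sum_j\phi[Y_j-c],\qquad\xi=\phi[Z-c'].$$
4. Assign $Z$ to $\Pi_X$ if $T=\langle w,\Psi(\xi)\rangle>0$, and to $\Pi_Y$ otherwise.

If $\phi$ uses coordinates $-L,\dots,L$, we keep only the indexes $L<k\le p-L$, and apply $\Psi$ in dimension $p-2L$. These classifiers do not depend on $\nu$.

The *basic classifier* $\mathcal C_0$ has $\phi(u)=\tanh u_0$, $\sigma=0$, and $M=2$. It requires no tuning and can be computed in $O(Np+p\log p)$ time.

### 2.4 An Adaptive Classifier

Let $\mathcal D_0\subset\mathcal D$ consist of the trigonometric polynomials in finitely many coordinates, with rational frequencies and coefficients. This countable set is dense in $L_2$ of every probability law on $\mathbb R^{\mathbb Z}$. Fix an enumeration of the triples $(\phi,\sigma,M)$ with $\phi\in\mathcal D_0$ and with $\sigma^{-1}$ and $M\ge2$ positive integers.

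Hold out $\ell$ vectors from each population. Train on the other vectors the first $\ell$ classifiers in the list, omitting any for which $p<2L+2$. The classifier $\mathcal C^*$ is one that makes the fewest mistakes on the held-out vectors. It serves to show what is attainable, and we make no claim about its finite-sample performance.

## 3. INFORMATION IN DEPENDENT NOISE

### 3.1 The Score Process

We say that $U$ has *score* $s_0=s(U)$ if $Es_0^2<\infty$ and

$$E\,\partial_0\phi(U)=E\{s_0\,\phi(U)\}\quad\text{for all }\phi\in\mathcal D.\tag{3.1}$$

Informally, $-s_0$ is the logarithmic derivative of the density of $U_0$ given all the other components. Identity (3.1) underlies score matching (Hyvärinen 2005).

Put $s_k=s(\theta^kU)$. These variables have mean zero, and (3.1) holds with $(\partial_k,s_k)$ in place of $(\partial_0,s_0)$. Define $\gamma_k=E(s_0s_k)$ and $\|\gamma\|^2=\sum_{k\in\mathbb Z}\gamma_k^2$. We say that $U$ has *finite information* if it has a score and $\|\gamma\|<\infty$. In that case, with $\mathcal J$ denoting the $\sigma$-field of shift-invariant events, put

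$$I^2=\sum_{k\in\mathbb Z}\gamma_k\,E(s_0s_k\mid\mathcal J).\tag{3.2}$$

Lemma 2 shows that the series converges in $L_1$ and is almost surely positive. We take $I>0$. For ergodic $U$, $I$ is the constant $\|\gamma\|$. If $U$ is ergodic without finite information, we set $I=\infty$.

### 3.2 Examples

*Independent noise.* Here $I$ is the Fisher information for location of the marginal distribution. For any process with a score, $E(s_0\mid U_0)$ is the score of the marginal. Hence, for every ergodic process,

$$I\ge\text{Fisher information of }U_0.\tag{3.3}$$

*Gaussian noise.* Let $U$ have spectral density $f$, normalized so that $\operatorname{var}U_0=(2\pi)^{-1}\int f$, and suppose that $1/f\in L_2$. The score is $U$ passed through the filter $1/f$, so $I^2=(2\pi)^{-1}\int f^{-2}$. Poles of $f$, which produce long memory, cause no difficulty.

*Common factors and elliptical noise.* Let $U_k=W+RG_k$, where the $G_k$ are independent standard normal variables, independent of $(W,R)$. Suppose that $R>0$ and $ER^{-2}<\infty$. This includes multivariate $t$ noise and is generally not ergodic. We have $s_0=G_0/R$ and $I=(ER^{-2})^{1/2}/R$.

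*Moving averages.* Hall, Titterington, and Xue (2009) simulated $U_k=r^{-1/2}(\epsilon_{k-r+1}+\dots+\epsilon_k)$ with Student's $t$ innovations, and exponentials of such averages with normal innovations. For each fixed $r\ge2$, these processes have $I=\infty$.

To see this, note that the components other than $U_0$ determine $\epsilon_k-\epsilon_{k-r}$ for $k\ge2$ and $k\le-1$. For each $j$, they therefore determine either all of $\epsilon_{j+ir}-\epsilon_j$, $i\ge1$, or all of $\epsilon_{j-ir}-\epsilon_j$, $i\ge 1$. Limits of sample medians then recover $\epsilon_j$. Thus $U_0$ is a function of the other components. By (3.1), a score is orthogonal to every function of those components, and so would vanish. This contradicts (3.1) for $\phi(u)=\tanh u_0$.

## 4. THEORETICAL PROPERTIES

### 4.1 Introduction

We give results of three types. Theorem 1 is a finite-sample bound, uniform over stationary noise with given marginal tightness. Theorems 2 and 3 concern the exact limiting error for a fixed noise law. Theorem 4 concerns nonstationary noise. Throughout, $\Phi$ is the standard normal distribution function.

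### 4.2 Properties Under Stationarity Alone

Assume that

$$P(\Delta\le0)\ge\tfrac12,\qquad P(\Delta\ge0)\ge\tfrac12,\qquad\beta\equiv E\min(\Delta^2,1)>0.\tag{4.1}$$

The first two conditions hold if $\Delta$ is symmetric. They also hold if $\Delta$ vanishes with probability at least $\frac12$, in which case the nonzero differences may all have the same sign.

**Theorem 1.** *Assume (2.1) and (4.1), with $m,n\ge3$ and $p\ge2$. For each $K>0$ there is a constant $C_K$, depending only on $K$, such that for every stationary $U$,*

$$\operatorname{err}(\mathcal C_0)\le20\,P(|U_0|>K)+C_K\Big(\frac1{n_*p\beta^2}+\frac1{p\beta}\Big).\tag{4.2}$$

*In particular, the error tends to zero if $\beta$ is of larger order than $(n_*p)^{-1/2}+p^{-1}$. The convergence is uniform over any family of stationary laws with tight marginals.*

For example, suppose that each component carries a unit difference with probability $\beta\le\frac12$, and none otherwise. Three training vectors per population then suffice as soon as the expected number of differing components is of larger order than $p^{1/2}$. For the noise of Section 2.2, the median-based classifier needs that number to be at least of order $p\,n^{-1/2}$.

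### 4.3 The Optimal Error Rate

**Theorem 2.** *Assume (2.1), that $\Delta$ is $\mathrm N(0,\tau^2)$, and that $U$ has finite information. Every classifier, even one that knows $\nu$, $\tau$, and the law of $U$, satisfies*

$$\operatorname{err}(\mathcal C)\ge\tfrac12-\min\big\{\tfrac18\tau^2(Np)^{1/2}\|\gamma\|,\ \tfrac14\tau(p\gamma_0)^{1/2}\big\}.\tag{4.3}$$

*If the law of $U$ is fixed, $N\to\infty$, and $\frac12\tau^2(Np)^{1/2}\to a\in(0,\infty)$ as $p\to\infty$, then*

$$\liminf_{p\to\infty}\ \inf_{\mathcal C}\operatorname{err}(\mathcal C)\ge E\,\Phi(-aI/2).\tag{4.4}$$

For normal $\Delta$ with $\tau\le1$, $\beta$ is of the same order as $\tau^2$. Thus, when $m$ and $n$ are comparable, (4.3) shows that the rate in Theorem 1 cannot be improved for any noise with finite information.

For the matching upper bound, assume that as $p\to\infty$,

$$n_*\to\infty,\qquad n_*=o(p),\tag{4.5}$$

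$$E\Delta=0,\qquad E\Delta^2=\tau^2,\qquad E\Delta^4=o(\tau^2),\qquad\tau^2(pmn/N)^{1/2}\to a\in(0,\infty).\tag{4.6}$$

Condition (4.5) lets the sample sizes diverge arbitrarily slowly. The fourth-moment condition asks that individual differences be small.

**Theorem 3.** *Assume (2.1), (4.5), and (4.6). Let $U$ be a fixed stationary process that either has finite information or is ergodic. Then*

$$\limsup_{p\to\infty}\operatorname{err}(\mathcal C^*)\le E\,\Phi(-aI/2),\tag{4.7}$$

*where the right side is zero if $I=\infty$.*

When $m/n\to1$, the two definitions of $a$ agree. Theorems 2 and 3 and (3.3) then give the following.

**Corollary.** *Under the conditions of Theorem 3, let $\Delta$ be normal and $m/n\to1$. Then $\operatorname{err}(\mathcal C^*)$, and the Bayes error for known $\nu$, $\tau$, and noise law, both converge to $E\,\Phi(-aI/2)$. Among ergodic processes with a given marginal distribution, this limit is largest when the components are independent.*

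In this setting, ignorance of the locations, the tails, and the whole dependence structure has no first-order cost. For the moving averages of Section 3.2, the optimal error tends to zero at a signal strength where independent normal noise would leave a positive error.

We do not determine the exact error for fixed or unbalanced sample sizes, or for nonergodic noise without finite information. Nor do we claim optimality for sparse, large differences, where feature selection can do better.

### 4.4 Properties Without Stationarity

**Theorem 4.** *Let $\Delta$ be $\mathrm N(0,\tau^2)$, let $\nu=0$, and put $R=2N+1$. For every $p$ and every classifier there is a zero-mean Gaussian law for $(U_1,\dots,U_p)$, not required to be stationary, with $p^{-1}\sum_k\operatorname{var}U_k\le2$ and*

$$\operatorname{err}(\mathcal C)\ge\tfrac12-\tfrac12R\tau^2-2(Rp)^{-1}.$$

Under unrestricted, unknown dependence, therefore, $\tau^2$ must be at least of order $N^{-1}$, and increasing the dimension does not help. For balanced samples with $N\le p$, stationarity alone lowers the requirement to $(Np)^{-1/2}$.

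## APPENDIX: TECHNICAL ARGUMENTS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the $L_2$ norm of a random variable. In matrix expressions, $s=(s_1,\dots,s_p)^{\mathsf T}$ and $\Gamma=E(ss^{\mathsf T})$. Note that $\|\Gamma\|_F^2\le p\|\gamma\|^2$.

### A.1 Preliminary Lemmas

**Lemma 1.** *(a) We have $\Psi(0)=0$, the operator norm of $\nabla\Psi$ is at most 1, and*

$$|\Psi(x+h)-\Psi(x)-\nabla\Psi(x)h|^2\le\sum_j(Hh)_j^4.$$

*(b) If $v$ is a stationary square-integrable sequence and $x$ is independent of $v$, then $E\langle v,\Psi(x)\rangle^2\le8M^4p\,Ev_0^2$.*

*(c) If $M=2$ and $x\in[-1,1]^p$, then $\partial_k\Psi_k(x)\ge d_k/5$.*

*Proof.* Part (a) follows from $|\psi'|\le1$ and $|\psi''|\le1$.

For (b), extend $d_k$ by zero to all integers. Its second differences have absolute sum at most $4M/p$. Hence $|\hat d(\omega)|\le\min\{p,\pi^2M/(p\omega^2)\}$ for $|\omega|\le\pi$. For every $\omega$, it follows that

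$$\sum_{j=1}^p|\hat d(\omega+2\pi j/p)|\le2p+\tfrac12Mp\sum_{i\ge1}i^{-2}\le2Mp.$$

Put $\zeta=\Psi(x)$, and write the entries of $H$ as sums of two complex exponentials. Since $|\psi|\le M$, we obtain $\sup_\omega|\hat\zeta(\omega)|\le(2/p)^{1/2}M\cdot2Mp$. Now apply (2.2) conditionally on $x$.

For (c), we have $\partial_k\Psi_k(x)=d_k\sum_jH_{jk}^2\,\psi'\{(Hx)_j\}$. At most $p/4$ indexes have $|(Hx)_j|>2$. Since $H_{jk}^2\le2/p$ and $\sum_jH_{jk}^2=1$, the other indexes carry weight at least $\frac12$. On them, $\psi'\ge\operatorname{sech}^2(1)>\frac25$. ∎

**Lemma 2.** *Suppose that $U$ has a score.*

*(a) For $A\in\mathcal J$ and $\phi\in\mathcal D$, $E\{1_A\partial_k\phi(U)\}=E\{1_As_k\phi(U)\}$.*

*(b) If $\|\gamma\|<\infty$, then (3.2) converges in $L_1$, $p^{-1}s^{\mathsf T}\Gamma s\to I^2$ in $L_1$, and $I>0$ almost surely.*

*Proof.* (a) Approximate $1_A$ in $L_2$ by some $g\in\mathcal D$. By invariance, $g\circ\theta^j$ approximates it equally well, and for large $j$ this function does not involve coordinate $k$. Apply (3.1), at coordinate $k$, to $(g\circ\theta^j)\phi$, and pass to the limit.

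(b) For symmetric $B$, the spectral decomposition gives

$$E|s^{\mathsf T}Bs|\le\|B\|_F\|\Gamma\|_F.\tag{A.1}$$

Let $\Gamma^{(L)}$ retain the diagonals of $\Gamma$ at lags up to $L$. By the ergodic theorem, $p^{-1}s^{\mathsf T}\Gamma^{(L)}s$ converges in $L_1$ to the corresponding partial sum of (3.2). By (A.1),

$$p^{-1}E|s^{\mathsf T}(\Gamma-\Gamma^{(L)})s|\le\|\gamma\|\Big(\sum_{|k|>L}\gamma_k^2\Big)^{1/2}.$$

This proves both convergence statements.

Next put $A=\{I=0\}$ and $\Gamma_A=E(1_Ass^{\mathsf T})$. Since $0\le\Gamma_A\le\Gamma$,

$$E(1_As^{\mathsf T}\Gamma s)=\operatorname{tr}(\Gamma_A\Gamma)\ge\operatorname{tr}(\Gamma_A^2)\ge p\{E(1_As_0^2)\}^2.$$

The left side is $o(p)$, so $s_0=0$ almost surely on $A$. Part (a), with $\phi(u)=\tanh u_0$, now gives $P(A)=0$. ∎

Let $G$ be a sequence of independent standard normal variables, independent of $U$. For $\sigma>0$, put $V=U+\sigma G$, and mark quantities belonging to $V$ by $\sigma$. The conditional expectation formulas in the next lemma are classical in one dimension (Blachman 1965).

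**Lemma 3.** *(a) The process $V$ has score $s_0^\sigma=\sigma^{-1}E(G_0\mid V)$ and finite information. For finitely supported $x$,*

$$E\langle x,s^\sigma\rangle^2\le\sigma^{-2}|x|^2,\qquad E\langle x,s^\sigma\rangle^4\le3\sigma^{-4}|x|^4.\tag{A.2}$$

*(b) If $U$ has finite information, then $s_k^\sigma=E(s_k\mid V)$. As $\sigma\to0$, $\|\gamma-\gamma^\sigma\|\to0$ and $I_\sigma^2\to I^2$ in $L_1$.*

*(c) If $U$ does not have finite information, then $\|\gamma^\sigma\|\to\infty$ as $\sigma\to0$.*

*Proof.* (a) Gaussian integration by parts gives the score, and Jensen's inequality gives (A.2). The first bound in (A.2) implies that $\|\gamma^\sigma\|\le\sigma^{-2}$.

(b) Suppose only that $U$ has a score. Applying (3.1) conditionally on $G$ shows that $s_0^\sigma=E(s_0\mid V)$. For each $\phi\in\mathcal D$,

$$\|s_0-s_0^\sigma\|_2\le\|s_0-\phi(V)\|_2\to\|s_0-\phi(U)\|_2.$$

Hence $s_0^\sigma\to s_0$ in $L_2$.

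Now let $\|\gamma\|<\infty$, so that $s$ has a spectral density $J\in L_2$. The sequences $s^\sigma$ and $s-s^\sigma$ are uncorrelated. Thus $s-s^\sigma$ has autocovariances $\gamma-\gamma^\sigma$, and a spectral density that lies between $0$ and $J$ and has integral tending to zero. Dominated convergence gives $\|\gamma-\gamma^\sigma\|\to0$. By (A.1) and the Cauchy–Schwarz inequality,

$$p^{-1}E\big|s^{\mathsf T}\Gamma s-(s^\sigma)^{\mathsf T}\Gamma^\sigma s^\sigma\big|\le\|\gamma\|\,\|\gamma-\gamma^\sigma\|+2\|\gamma\|^{3/2}\|\gamma-\gamma^\sigma\|^{1/2}.$$

Let $p\to\infty$ and use Lemma 2(b).

(c) Suppose that $\|\gamma^\sigma\|\le B$ along a sequence $\sigma\to0$. Then $|E\partial_0\phi(V)|\le B^{1/2}\|\phi(V)\|_2$, and in the limit the same holds for $U$. By the Riesz representation theorem, $U$ has a score. The first part of the proof of (b) gives $\gamma_k^\sigma\to\gamma_k$ for each $k$. Fatou's lemma gives $\|\gamma\|\le B$, a contradiction. ∎

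**Lemma 4.** *Let $U$ have finite information, and let $s^{(i)}$ be the score vectors of independent copies of $U$. Take weights with $\sum_i\lambda_i^2=1$ and $\max_i|\lambda_i|\to0$ as $p\to\infty$. Put $Q=p^{-1/2}\langle s,\sum_i\lambda_is^{(i)}\rangle$. Then $EQ^2\le\|\gamma\|^2$ and, for each real $t$,*

$$E(e^{itQ}\mid U)\to\exp(-t^2I^2/2)\quad\text{in probability}.$$

*Proof.* We have $EQ^2=p^{-1}\operatorname{tr}\Gamma^2\le\|\gamma\|^2$. Add independent $\mathrm N(0,\sigma^2)$ noise to every copy, and define $Q^\sigma$ from the resulting scores.

Given $(U,G)$, $Q^\sigma$ is a sum of independent centered terms. Its variance converges in probability to $I_\sigma^2$, by Lemma 2(b). By (A.2), the sum of the fourth moments is at most $3\sigma^{-4}p^{-2}|s^\sigma|^4\sum_i\lambda_i^4$, which tends to zero in probability. Lyapunov's theorem proves the assertion for $Q^\sigma$, with $I_\sigma$ in place of $I$.

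By Lemma 3(b), $Q^\sigma$ is the conditional expectation of $Q$ given the perturbed processes. Hence

$$E(Q-Q^\sigma)^2=p^{-1}\{\operatorname{tr}\Gamma^2-\operatorname{tr}(\Gamma^\sigma)^2\}\le2\|\gamma\|\,\|\gamma-\gamma^\sigma\|.$$

Let $p\to\infty$ and then $\sigma\to0$. ∎

### A.2 Proof of Theorem 1

We treat $Z\in\Pi_X$; the other case follows by reversing signs. Let $\mathcal N$ be the $\sigma$-field generated by all the noise. Put $\kappa=1/m'+1/n'$, so that $\kappa\le6/n_*$.

The pilot midpoints are $c=\nu+e$ and $c'=\nu+e'$, where $e$ and $e'$ are stationary functions of the pilot noises and do not involve $\delta$. Write $U$ for the noise of $Z$, and $U_{ik}$ and $U'_{jk}$ for the noises of the nonpilot training vectors. Then $\xi_k=x_k(\delta_k)$ and $w_k=g_k(\delta_k)$, where $x_k(t)=\tanh(U_k-e'_k+t/2)$ and

$$g_k(t)=\frac1{m'}\sum_i\tanh(U_{ik}-e_k+t/2)-\frac1{n'}\sum_j\tanh(U'_{jk}-e_k-t/2).$$

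Both functions are increasing, and $|g_k(t)-g_k(0)|\le4\min(|t|,1)$. Put $\bar w=E(w\mid\mathcal N)$ and $\tilde w=w-\bar w$. Then

$$T=\langle\bar w,\Psi(\xi)\rangle+F,\qquad F=\langle\tilde w,\Psi(\xi)\rangle,\qquad E(\tilde w_k^2\mid\mathcal N)\le16\beta.$$

*The noise term.* Given $e$, the variable $g_k(0)$ has mean zero and variance at most $\kappa$. Hence $E\bar w_k^2\le2\kappa+32\beta$. The sequence $\bar w$ is stationary. It is also independent of $\xi$, because the two use different noise vectors and $\delta$ has been integrated out of $\bar w$. By Lemma 1(b),

$$E\langle\bar w,\Psi(\xi)\rangle^2\le Cp(\kappa+\beta).\tag{A.3}$$

Here and in the rest of this proof, $C$ denotes an absolute constant.

*The conditional mean of $F$.* Let a superscript $(k)$ indicate that $\delta_k$ has been replaced by an independent copy $\delta_k'$. By exchangeability of $(\delta_k,\delta_k')$ and Lemma 1(c),

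$$\begin{aligned}E\{\tilde w_k\Psi_k(\xi)\mid\mathcal N\}&=\tfrac12E\big[(w_k-w_k^{(k)})\{\Psi_k(\xi)-\Psi_k(\xi^{(k)})\}\mid\mathcal N\big]\\&\ge\tfrac1{10}d_k\,E\big\{(w_k-w_k^{(k)})(\xi_k-\xi_k^{(k)})\mid\mathcal N\big\}.\end{aligned}$$

The last product is always nonnegative. By (4.1), whatever the value of $\delta_k$, there is probability at least $\frac12$ that $0$ lies weakly between $\delta_k$ and $\delta_k'$. By monotonicity, the right side is therefore at least

$$\tfrac1{20}d_k\,E\big[\{g_k(\delta_k)-g_k(0)\}\{x_k(\delta_k)-x_k(0)\}\mid\mathcal N\big].$$

Let $q_k$ be the proportion of indexes $i$ with $|U_{ik}-e_k|\le2K$, multiplied by the indicator of $|U_k-e_k'|\le2K$. For $|u|\le2K$,

$$|\tanh(u+t/2)-\tanh u|\ge\tfrac12\operatorname{sech}^2(2K+\tfrac12)\min(|t|,1).$$

It follows that $E(F\mid\mathcal N)\ge c_K\beta\sum_kd_kq_k$, where $c_K>0$ depends only on $K$.

Put $\pi_K=P(|U_0|>K)$. By Markov's inequality, a sample median of copies of $U_0$ exceeds $K$ in absolute value with probability at most $2\pi_K$. Thus $P(|e_k|>K)\le4\pi_K$, and likewise for $e'_k$, so $E(1-q_k)\le10\pi_K$. Since $\sum_kd_k\ge p/4$, Markov's inequality shows that

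$$P\{E(F\mid\mathcal N)\ge c_Kp\beta/8\}\ge1-20\pi_K.\tag{A.4}$$

*The conditional variance of $F$.* The Efron–Stein inequality (Steele 1986) gives $\operatorname{var}(F\mid\mathcal N)\le\frac12\sum_kE\{(F-F^{(k)})^2\mid\mathcal N\}$. Here

$$F-F^{(k)}=(w_k-w_k^{(k)})\Psi_k(\xi^{(k)})+\langle\tilde w,\Psi(\xi)-\Psi(\xi^{(k)})\rangle.$$

Setting $\delta_k=0$ in either $\xi$ or $\xi^{(k)}$ gives the same vector. Given $\mathcal N$, that vector is independent of $(\delta_k,\delta_k')$, and the substitution changes $\Psi_k$ by at most 2. The first term therefore has conditional mean square at most $C\beta[1+E\{\Psi_k(\xi)^2\mid\mathcal N\}]$. These bounds sum to at most $Cp\beta$, because $|\Psi(\xi)|^2\le p$.

For the second term, Lemma 1(a) shows that $\Psi(\xi^{(k)})-\Psi(\xi)$ is $\xi_k^{(k)}-\xi_k$ times column $k$ of $\nabla\Psi(\xi)$, plus a remainder of squared length at most $64/p$. Hence

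$$\sum_k\langle\tilde w,\Psi(\xi)-\Psi(\xi^{(k)})\rangle^2\le8|\nabla\Psi(\xi)^{\mathsf T}\tilde w|^2+128|\tilde w|^2\le136|\tilde w|^2.$$

Thus $\operatorname{var}(F\mid\mathcal N)\le Cp\beta$. Together with (A.3), (A.4), and Chebyshev's inequality, this gives

$$P_X(T\le0)\le20\pi_K+C\,\frac{p(\kappa+\beta)}{(c_Kp\beta)^2},$$

which implies (4.2). ∎

### A.3 Proof of Theorem 2

Take $\nu=0$, and give training vector $i$ the label $y_i=1$ or $-1$ according to its population. Let $f\in[0,1]$ be the probability, given the data, that the classifier chooses $\Pi_X$. By approximation in $L_1$ under the two data distributions, we may take $f$ to be smooth with bounded derivatives. None of the bounds below depends on those derivatives.

*Interpolation.* Let $\delta'$ be an independent copy of $\delta$. For $0\le t\le\pi$, put

$$A_t=\delta\cos t+\delta'\sin t,\qquad B_t=-\delta\sin t+\delta'\cos t,\qquad Z_t=U+\tfrac12A_t.$$

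Fix an invariant event $E_0$, of positive probability, for the noise $U$ of the new vector. Let $h(t)$ be the expectation of $f$ given $E_0$ when the new vector is $Z_t$. The error given $E_0$ is $\frac12\{1-h(0)+h(\pi)\}$.

The vectors $A_t$ and $B_t$ are independent copies of $\delta$, and $\delta=A_t\cos t-B_t\sin t$. Gaussian integration by parts in $B_t$ yields

$$h'(t)=\tfrac12E(\langle B_t,\nabla_Zf\rangle\mid E_0)=-\tfrac14\tau^2\sin t\sum_{i,k}y_i\,E(\partial_{ik}\partial_{Z_k}f\mid E_0),$$

where $\partial_{ik}$ differentiates in component $k$ of training vector $i$. Apply Lemma 2(a) to $U$, and (3.1) to each training noise. This gives

$$h'(t)=-\sin t\;E(fW\mid E_0),\qquad W=\tfrac14\tau^2\Big\langle s,\sum_iy_is^{(i)}\Big\rangle.\tag{A.5}$$

The variable $W$ depends on neither $t$ nor $f$.

*Proof of (4.3).* Let $E_0$ be the whole space. Since $EW=0$, (A.5) gives

$$h(0)-h(\pi)\le2EW_+=E|W|\le\tfrac14\tau^2(Np)^{1/2}\|\gamma\|.$$

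This is the first bound. For the second, use the path $U+t\delta/2$, $-1\le t\le1$. By (3.1), the derivative of $Ef$ along it is $\frac12E(f\langle\delta,s\rangle)$, which is at most $\frac14\tau(p\gamma_0)^{1/2}$.

*Proof of (4.4).* Fix $\eta\in(0,\frac12)$. Replacing $f$ by $\eta+(1-2\eta)f$ changes the error by at most $\eta$ and ensures that $\eta\le h\le1-\eta$. Suppose that $I\le v$ on $E_0$, and put $u=av/2$.

Let $G_*$ be an independent standard normal variable. By Lemma 4, given $E_0$, $W$ has bounded second moment and converges in distribution to $\frac12aIG_*$. The function $z\mapsto E(zG_*-x)_+$ is nondecreasing for $z\ge0$. Hence, uniformly for $x$ in compact sets,

$$E\{(W-x)_+\mid E_0\}\le E(uG_*-x)_++o(1).$$

For any $x$, $E(fW\mid E_0)\le xh+E\{(W-x)_+\mid E_0\}$. Choosing $x=u\Phi^{-1}(1-h)$ in this bound, we deduce from (A.5) that

$$-h'(t)\le\sin t\,\big[u\,\Phi'\{\Phi^{-1}(h(t))\}+o(1)\big],$$

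uniformly in $t$ and $f$. Integration gives

$$\Phi^{-1}\{h(0)\}-\Phi^{-1}\{h(\pi)\}\le2u+o(1).$$

Under this constraint, the error given $E_0$ is at least $\Phi(-u)-o(1)$.

Apply this to each event $\{j\eta\le I<(j+1)\eta\}$, $j\ge0$, that has positive probability. By Fatou's lemma, the limit inferior of the original error is at least $E\,\Phi\{-a(I+\eta)/2\}-\eta$. Let $\eta\to0$. ∎

### A.4 Proof of Theorem 3

Fix $\sigma>0$ with $\sigma^{-1}$ an integer. Through Step 4 we work with $V=U+\sigma G$, and omit the superscript $\sigma$ from $s$, $\gamma$, and $\Gamma$. The marginal of $V$ has a positive density, and so a unique median. We absorb that median into $\nu$. The pilot errors $e_k$ and $e_k'$ then tend to zero in probability.

Fix an integer $M\ge2$, and choose $\phi\in\mathcal D_0$ with

$$\|\phi(V)-s_0\|_2\le\epsilon\equiv M^{-3}.$$

Let $\phi$ use coordinates $-L,\dots,L$. Relabel the observed components as $1-L,\dots,p+L$, which does not affect (4.5) or (4.6). Constants $C$ now depend only on $\sigma$ and $a$, whereas $O$ and $o$ terms may also depend on $\phi$ and $M$. With $\kappa=1/m'+1/n'$, (4.5) and (4.6) give

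$$\tau^2(p/\kappa)^{1/2}\to a,\qquad p\tau^2\to\infty,\qquad\tau^2=o(\kappa).\tag{A.6}$$

Let $V$ and $s$ belong to the new vector. Let $S$ be the mean score vector of the nonpilot $X$ sample minus that of the nonpilot $Y$ sample. Put $\zeta=\Psi(\xi)$, and write $w^\circ$ and $\zeta^\circ$ for the values of $w$ and $\zeta$ at $\delta=0$. Define $\bar w$ and $\tilde w$ as in Section A.2, with the added normal variables included in $\mathcal N$. Then

$$T=\langle S,s\rangle+\langle S,\zeta-s\rangle+\langle\bar w-S,\zeta\rangle+\langle\tilde w,\zeta\rangle.\tag{A.7}$$

Below, the upper sign refers to $Z\in\Pi_X$ and the lower sign to $Z\in\Pi_Y$.

*Step 1: The two middle terms.* Since $|\psi(u)-u|\le u^2/M$, (A.2) gives

$$E|\Psi(s)-Ds|^2\le3\sigma^{-4}M^{-2}p,\qquad E|Ds-s|^2\le\sigma^{-2}(2p/M+2).$$

By Lemma 1(a), $E|\zeta^\circ-\Psi(s)|^2\le p\{\epsilon+o(1)\}^2$ and $E|\zeta-\zeta^\circ|^2=O(p\tau^2)$. Therefore

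$$\limsup p^{-1}E\big(|\zeta^\circ-s|^2+|\zeta-s|^2\big)\le C/M.\tag{A.8}$$

The vector $S$ is independent of $(\zeta,s)$, and has mean zero and covariance $\kappa\Gamma$. By (A.2) and (A.8),

$$\limsup(\kappa p)^{-1}E\langle S,\zeta-s\rangle^2\le C/M.$$

Given $e$, the variable $w_k^\circ-S_k$ is a difference of two independent averages of identically distributed terms. Hence $E(w_k^\circ-S_k)^2\le\kappa\{\epsilon+o(1)\}^2$. Also $|\bar w_k-w_k^\circ|=O(\tau)=o(\kappa^{1/2})$. The sequence $\bar w-S$ is stationary and independent of $\xi$, so Lemma 1(b) gives

$$\limsup(\kappa p)^{-1}E\langle\bar w-S,\zeta\rangle^2\le8M^4\epsilon^2=8M^{-2}.$$

*Step 2: Linearizing the last term.* Put $b_j=E\partial_j\phi(V)$, and let $b$ be the $p\times(p+2L)$ banded matrix with entries $b_{l-k}$. Let $A$ be the Jacobian of $x\mapsto\Psi(\phi[x-e'])$ at $x=V$. Both matrices have operator norm $O(1)$.

Taylor expansion gives $w=w^\circ+B\delta+\rho$, where $|\rho_k|=O(\sum_{|j|\le L}\delta_{k+j}^2)$. Here $B$ is the average of the mean Jacobians of $\phi[\cdot]$ in the two samples at $\delta=0$. It is banded and independent of $\delta$. Its entries converge to those of $b$ in $L_2$, uniformly in position, by stationarity, the law of large numbers, and $e_k\to0$. Since $E\Delta=0$ and $E\Delta^4=o(\tau^2)$,

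$$E|\tilde w-b\delta|^2=o(p\tau^2).\tag{A.9}$$

Expand $\phi$ in the same way for the new vector, and then apply Lemma 1(a). Because $E\langle x,\delta\rangle^4\le3|x|^4E\Delta^4$ for fixed $x$, we obtain

$$E|\zeta-\zeta^\circ\mp\tfrac12A\delta|^2=O(pE\Delta^4)=o(p\tau^2).\tag{A.10}$$

Given $\mathcal N$, the $\tilde w_k$ are centered and $2L$-dependent, with variances $O(\tau^2)$. Thus $E\langle\tilde w,\zeta^\circ\rangle^2=O(p\tau^2)=o(p^2\tau^4)$. Given $\mathcal N$, the quadratic form $\delta^{\mathsf T}b^{\mathsf T}A\delta$ has mean $\tau^2\operatorname{tr}(b^{\mathsf T}A)$ and variance $O(pE\Delta^4)=o(p^2\tau^4)$. These facts, (A.9), (A.10), and the Cauchy–Schwarz inequality imply that

$$E\big|\langle\tilde w,\zeta\rangle\mp\tfrac12\tau^2\operatorname{tr}(b^{\mathsf T}A)\big|=o(p\tau^2).\tag{A.11}$$

*Step 3: Evaluating the trace.* The function $\phi$ approximates the score only in $L_2$, so we must remove its derivatives from the trace. That trace is the divergence at $V$ of the vector field $F(x)=b^{\mathsf T}\Psi(\phi[x-e'])$.

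For a smooth field $K$ with bounded derivative and a standard normal vector $G$, two integrations by parts give

$$E\{\langle G,K(G)\rangle-\operatorname{div}K(G)\}^2=E|K|^2+E\operatorname{tr}\{(\nabla K)^2\}.$$

Apply this conditionally on $(U,e')$, with $K(G)=\sigma^{-1}F(U+\sigma G)$. It shows that

$$E\{\sigma^{-1}\langle G,F(V)\rangle-\operatorname{tr}(b^{\mathsf T}A)\}^2=O(p).$$

Now take the conditional expectation given $(V,e')$ inside the square. By Lemma 3(a) and Jensen's inequality,

$$E\{\langle b\bar s,\zeta^\circ\rangle-\operatorname{tr}(b^{\mathsf T}A)\}^2=O(p),\tag{A.12}$$

where $\bar s=(s_{1-L},\dots,s_{p+L})^{\mathsf T}$.

By (3.1), $b_j-\gamma_j=E[s_j\{\phi(V)-s_0\}]$ for every integer $j$. By (A.2) and duality, $\sum_j(b_j-\gamma_j)^2\le\epsilon^2/\sigma^2$. A second use of (A.2) gives

$$E|b\bar s-\Gamma s|^2\le\sigma^{-4}\epsilon^2p+O(1),\qquad E|\Gamma s|^2\le\sigma^{-6}p.$$

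Write $\langle b\bar s,\zeta^\circ\rangle-s^{\mathsf T}\Gamma s=\langle b\bar s-\Gamma s,\zeta^\circ\rangle+\langle\Gamma s,\zeta^\circ-s\rangle$. Then (A.8) and (A.12) yield

$$\limsup p^{-1}E|\operatorname{tr}(b^{\mathsf T}A)-s^{\mathsf T}\Gamma s|\le CM^{-1/2}.\tag{A.13}$$

*Step 4: The error of one candidate.* Combining (A.6), (A.7), Step 1, (A.11), and (A.13), we find that

$$\frac T{(\kappa p)^{1/2}}=\frac{\langle S,s\rangle}{(\kappa p)^{1/2}}\pm\frac a2\,\frac{s^{\mathsf T}\Gamma s}p+r_p,\qquad\limsup E|r_p|\le CM^{-1/2}.$$

By Lemmas 2(b) and 4, applied to $V$, the sum of the first two terms converges in distribution to $I_\sigma G_*\pm\frac12aI_\sigma^2$. Therefore

$$\limsup\operatorname{err}\{\mathcal C(\phi,\sigma,M)\}\le P\big(I_\sigma G_*+\tfrac12aI_\sigma^2\le M^{-1/4}\big)+CM^{-1/4}.\tag{A.14}$$

Since $I_\sigma>0$ almost surely, the right side tends to $E\,\Phi(-aI_\sigma/2)$ as $M\to\infty$.

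*Step 5: Selection.* Condition on $\delta$ and the trained candidates. Each held-out error rate is an average of $2\ell$ independent indicators, and its mean is the conditional error of that candidate. By Hoeffding's inequality, the largest of the at most $\ell$ deviations has expectation $O[\{\log(2\ell)/\ell\}^{1/2}]$, which tends to zero.

Every fixed candidate is eventually on the list, and holding out $\ell=o(n_*)$ vectors preserves (4.5) and (4.6). Thus (A.14) implies that

$$\limsup\operatorname{err}(\mathcal C^*)\le E\,\Phi(-aI_\sigma/2)$$

whenever $\sigma^{-1}$ is a positive integer. If $U$ has finite information, let $\sigma\to0$ and use Lemma 3(b). Otherwise $U$ is ergodic. Then $V$ is ergodic too, being a factor of the product of an ergodic process and an independent sequence. In that case $I_\sigma=\|\gamma^\sigma\|\to\infty$, by Lemma 3(c). This proves (4.7). ∎

### A.5 Proof of Theorem 4

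Draw an $R\times p$ matrix $\Lambda$ of independent standard normal entries, and give the noise the covariance matrix $\Lambda^{\mathsf T}\Lambda/R$. By Chebyshev's inequality, the average variance exceeds 2 with probability at most $2/(Rp)$. It therefore suffices to show that the error, averaged over $\Lambda$, is at least $\frac12(1-R\tau^2)$.

Let $y_0\in\{-1,1\}^N$ contain the training labels, and let $y=(y_0^{\mathsf T},\pm1)^{\mathsf T}$ include the label of $Z$. The data matrix can be written as

$$R^{-1/2}\Xi\Lambda+\tfrac12y\delta^{\mathsf T},$$

where $\Xi$ is an independent $(N+1)\times R$ standard normal matrix. Given $\Xi$, its columns are independent and normal, with mean zero and covariance $R^{-1}(\Omega+\frac14R\tau^2yy^{\mathsf T})$. Here $\Omega=\Xi\Xi^{\mathsf T}$ is a Wishart matrix.

The total variation distance between the two data distributions is thus at most that between the two laws of $\Omega+\frac14R\tau^2yy^{\mathsf T}$. These laws differ by a shift of $h=\frac12R\tau^2y_0$ in the off-diagonal block formed by the last column, and in its transpose.

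Let $\Omega_1$ be the leading $N\times N$ block of $\Omega$, $v$ the off-diagonal block, and $\chi$ the Schur complement of $\Omega_1$. We use the following standard facts (Muirhead 1982, sec. 3.2). Given $\Omega_1$, the variables $v$ and $\chi$ are independent, $v$ is $\mathrm N(0,\Omega_1)$, and $\chi$ is chi-squared on $R-N\ge2$ degrees of freedom. Moreover, $E\Omega_1^{-1}$ is the identity matrix divided by $R-N-1=N$.

Put $\rho^2=h^{\mathsf T}\Omega_1^{-1}h$. The shift maps $(v,\chi)$ to $(v+h,\ \chi-2h^{\mathsf T}\Omega_1^{-1}v-\rho^2)$. The density of $\chi$ is unimodal and bounded by $\frac12$. Given $\Omega_1$, the total variation distance is therefore at most

$$\min\big\{1,\ (2\pi)^{-1/2}\rho+\tfrac12(2\rho+\rho^2)\big\}\le2\rho.$$

Finally, $E\rho\le(|h|^2/N)^{1/2}=\frac12R\tau^2$. The distance is thus at most $R\tau^2$, as required. ∎
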